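\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb,enumerate,url}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Independent Experiments Are Optimal for Low-Error Black-Box Entropy Flattening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Repeating an experiment independently turns Shannon entropy into smooth min-entropy. For an $n$-bit sampler this costs about $n^3$ random bits. We prove that, when the error is small, no black-box method does better, even if it runs the sampler $2^{\Omega(n)}$ times on correlated and adaptively chosen inputs.
\begin{enumerate}[(a)]
\item Every black-box entropy flattening algorithm with error at most $n^{-7}$ and at most $2^{n/300}$ queries has seed length and output length $\Omega(n^3)$. The known lower bound was $\Omega(n^2)$, for the number of queries.
\item Suppose that entropy deficiencies $\Delta$ and $\Delta+\delta$ are to be separated with error $\epsilon$, output gap $\log(1/\epsilon)$ and at most $2^{n/100}$ queries. This takes $\Omega(\Delta n\delta^{-2}\log(1/\epsilon))$ queries and $n$ times as many random bits, which independent repetition attains. Here we assume entropy rate at least $1/2$, $2^{-n/100}\leqslant\delta\leqslant\Delta/1000$ and $2^{-n}\leqslant\epsilon\leqslant(\delta/(\Delta n))^3$.
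\end{enumerate}
In the same range, the bound on random bits also applies to the common random string of black-box non-interactive statistical zero-knowledge proofs for entropy approximation.

The proof deforms a flat source into a spiked one, a symbol at a time, and charges the resulting change in the output to collisions between seeds.
\end{abstract}

\section{Introduction}

Let $N=2^n$. A \emph{sampler} is a function $f:\{0,1\}^{2n}\to\{0,1\}^n$, and $X_f$ is its value on a uniform input. Its \emph{entropy deficiency} is
\[
D(f)=\log N-H(X_f).
\]
Logarithms are natural, and entropies are in nats unless stated otherwise.

Shannon entropy is an average, while cryptographic applications need entropy that is present in almost every outcome. The usual remedy, called \emph{flattening}, is to concatenate independent copies of $X_f$. Its cost was determined by Holenstein and Renner~\cite{HR11}, and refined by Skorski~\cite{Sko17} for sources of deficiency at most $\Delta$. To reach accuracy $\delta\leqslant\Delta$ per copy with error probability $\epsilon$, it suffices to take
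\begin{equation}\label{eq:copies}
O\left(\frac{\Delta n}{\delta^2}\log\frac1\epsilon\right)
\end{equation}
copies. For $\Delta=\Theta(n)$ and constant $\delta$ this means about $n^2$ copies and $n^3$ random bits. This step is a main bottleneck in constructions of pseudorandom generators from one-way functions~\cite{HILL99,HRV13,VZ12}, and in reductions for statistical zero knowledge~\cite{GSV99}.

Whoever holds the sampler is not obliged to run it independently. One may correlate the inputs, feed outputs back as inputs, or hash and recycle unused randomness. This leads to the following question.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{(Problem)} Is the cost \eqref{eq:copies}, together with $\Theta(n)$ fresh bits per copy, a property of independent experiments only? Or must it be paid by every procedure that converts Shannon entropy into min-entropy?}}
\end{center}

We show that black-box procedures with small error must pay it, up to a constant factor, over a wide range of parameters that includes the high-entropy regime.

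\subsection{Related works and our results}

\subsubsection{Related works}
The results of~\cite{HR11,Sko17} concern product distributions. In~\cite{Sko17} the source with the largest exponential moments of the surprise is identified as a point mass mixed with a uniform distribution.

The closest work is by Chen, G\"o\"os, Vadhan and Zhang~\cite{CGVZ18}. They introduced the black-box model of flattening and proved that $\Omega(n^2)$ \emph{queries} are necessary. This does not show that every query needs fresh randomness. Indeed, for neighbouring tasks it does not: the generators of~\cite{HHR06,VZ12} use only polylogarithmically many seed bits per query. The seed length is the parameter that governs the security of such constructions. Goldreich~\cite{Gol} attributes to H{\aa}stad the expectation that flattening imposes a barrier at seed length $n^3$. To our knowledge, no cubic lower bound on the seed length of flattening was known.

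\subsubsection{Our results and techniques in a nutshell}
We bound from below the \emph{entropy that the output must have}. This bounds the seed length and the output length at once. The same argument gives a query bound with the right dependence on $\Delta$, $\delta$ and $\epsilon$. See Table~\ref{tab:summary}.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
reference & queries & seed and output length\\
\hline
independent copies~\cite{HR11,Sko17} & $O(\Delta n\delta^{-2}\log\frac1\epsilon)$ & $O(\Delta n^2\delta^{-2}\log\frac1\epsilon)$\\
\hline
\cite{CGVZ18}, constant $\delta$ & $\Omega(n^2)$ & \\
\hline
this paper, Corollary~\ref{cor:cubic}, constant $\delta$ & & $\Omega(n^3)$\\
\hline
this paper, Corollary~\ref{cor:tight} & $\Omega(\Delta n\delta^{-2}\log\frac1\epsilon)$ & $\Omega(\Delta n^2\delta^{-2}\log\frac1\epsilon)$\\
\hline
\end{tabular}
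\medskip
\caption{The cost of black-box flattening. Our bounds require small error and hold in the ranges stated in the corollaries.}
\label{tab:summary}
\end{table}

We use three ideas from earlier work. The hard source is modelled on the spiked distribution of~\cite{Sko17}. Hiding the entropy of a source in the collisions of a random function, and discarding runs that meet a collision, follows~\cite{CGVZ18}. Comparing two random structures by differentiating in Poisson intensities is the interpolation method of~\cite{FL03}; see also~\cite{BGT13}. The new ingredients are an inequality for the replacement of one symbol (Lemma~\ref{lem:one}) and a way to bound the total loss in this inequality by the output entropy (Lemma~\ref{lem:col}).

\subsubsection{Our results in detail}
Consider an algorithm $A$ that takes a uniform $s$-bit seed, makes at most $q$ adaptive queries to $f$, and outputs $m$ bits. Its running time is unrestricted. Let $P_f$ be the distribution of its output $Y$, and let $Z_f=\log(1/P_f(Y))$ be the \emph{surprise} of the output.

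\begin{definition}[Converters]\label{def:conv}
$A$ is a $(\Delta,\delta,\epsilon,g)$-converter with threshold $k$ if for every sampler $f$
\begin{enumerate}[(a)]
\item $D(f)\leqslant\Delta$ implies $\Pr[Z_f<k+g]\leqslant\epsilon$;
\item $D(f)\geqslant\Delta+\delta$ implies $\Pr[Z_f>k]\leqslant\frac12$.
\end{enumerate}
We call $g$ the gap and $\epsilon$ the error.
\end{definition}

Condition (a) says that high Shannon entropy becomes high smooth min-entropy. Condition (b) says that this entropy really depends on the source, and so excludes an algorithm that just prints its seed. Allowing error $\frac12$ in (b) only strengthens our lower bound.

\begin{theorem}[The cost of conversion]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $n\geqslant C$ and
\begin{equation}\label{eq:range}
2^{-n/100}\leqslant\delta\leqslant\frac{\Delta}{1000},\qquad \Delta\leqslant\frac12\log N .
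\end{equation}
Let $g\geqslant C$ and $0<\epsilon\leqslant\min\{1/C,\,(g\delta/(\Delta n))^3\}$, and put $L=\min\{g,\log\frac1\epsilon,n\}$. Then every $(\Delta,\delta,\epsilon,g)$-converter with $q\leqslant2^{n/100}$ queries satisfies
\[
q\geqslant c\,\frac{\Delta n}{\delta^2}\,L
\qquad\text{and}\qquad
\min\{s,\ m,\ k+g\}\geqslant c\,\frac{\Delta n^2}{\delta^2}\,L .
\]
\end{theorem}

The matching upper bound is \eqref{eq:copies}. It is essentially the bound of~\cite{Sko17}, and we prove the form we need in Appendix~\ref{app:upper}.

\begin{proposition}[Independent experiments]\label{prop:upper}
Let $n\geqslant3$, $0<\delta\leqslant\Delta$ and $0<\epsilon\leqslant\frac12$. Concatenating $q=\lceil128\,\Delta\delta^{-2}\log N\log\frac1\epsilon\rceil$ independent samples is a $(\Delta,\delta,\epsilon,g)$-converter for every $g\leqslant q\delta/4$, in particular for $g=\log\frac1\epsilon$. It has $s=2nq$ and $m=nq$.
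\end{proposition}

Putting the two statements together gives the following.

\begin{corollary}[Optimality]\label{cor:tight}
Assume \eqref{eq:range}, let $n$ be large, let $2^{-n}\leqslant\epsilon\leqslant(\delta/(\Delta n))^3$, and let $g=\log\frac1\epsilon$. No $(\Delta,\delta,\epsilon,g)$-converter with at most $2^{n/100}$ queries improves on Proposition~\ref{prop:upper} by more than an absolute constant factor in any of $q$, $s$ and $m$.
\end{corollary}

\begin{remark}[Intuitions]
Start with a flat source whose entropy is slightly too low. Split most of its mass into lighter symbols, and merge a fraction of about $\Delta/n$ into symbols that are $N^{1/4}$ times heavier. These form a spike, spread over so many symbols that queries do not detect it. The proportions are chosen so that the entropy goes up by $\Theta(\delta)$.

If this is done gradually, the log-probability of an output behaves at worst like a random walk. Its steps have mean $-\Theta(\delta)$ and variance $\Theta(\Delta n)$. A converter needs the drift to win, which takes about $\Delta n/\delta^2$ steps. A symbol causes a step only when seeds with the same output reach it through different inputs. Each such collision has probability $2^{-\Omega(n)}$, so an output of surprise $k$ accounts for only $O(k/n)$ of them. This is where the additional factor $n$ comes from.
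\end{remark}

\subsubsection{Applications to entropy flattening}
The standard formulation of flattening~\cite{CGVZ18} uses length-preserving functions and smooth entropies, which we recall in Section~\ref{sec:prelim}. In the next statement entropies are in bits.

\begin{corollary}[The cubic barrier]\label{cor:cubic}
Let $n$ be even and large, $\tau=3n/8$ and $\epsilon\leqslant n^{-7}$. Suppose that $A$ makes at most $2^{n/300}$ queries and that, for some $k$ and all $f:\{0,1\}^n\to\{0,1\}^n$,
\begin{align*}
H(X_f)\geqslant\tau+1&\ \Longrightarrow\ H^\epsilon_{\min}(P_f)\geqslant k+1,\\
H(X_f)\leqslant\tau-1&\ \Longrightarrow\ H^\epsilon_{\max}(P_f)\leqslant k-1.
\end{align*}
Then the seed and the output of $A$ both have length $\Omega(n^3)$.
\end{corollary}

\subsubsection{Applications to zero knowledge}
Entropy approximation is complete for non-interactive statistical zero knowledge~\cite{GSV99}. A \emph{black-box proof system} for it, with an $m$-bit common random string and error $\epsilon$, has a deterministic verifier and a simulator, both with oracle access to $f$. We use only two of its properties.
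\begin{enumerate}[(a)]
\item If $D(f)\leqslant\Delta$, the simulator outputs an accepted pair (string, proof) with probability at least $1-\epsilon$, and the string is $\epsilon$-close to uniform.
\item If $D(f)\geqslant\Delta+\delta$, at most $\epsilon2^m$ strings have an accepted proof.
\end{enumerate}

\begin{corollary}[Common random strings]\label{cor:zk}
Let $n,\Delta,\delta,\epsilon$ be as in Corollary~\ref{cor:tight}. If the verifier and the simulator together make at most $2^{n/100}$ queries, then $m=\Omega(\Delta n^2\delta^{-2}\log\frac1\epsilon)$.
\end{corollary}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and defines a potential function. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and its applications. Section~\ref{sec:conc} says what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Entropies and standard inequalities}
Closeness of distributions refers to total variation distance. In bits, $H^\epsilon_{\min}(P)\geqslant k$ means that $P$ is $\epsilon$-close to a distribution with all probabilities at most $2^{-k}$. Likewise $H^\epsilon_{\max}(P)\leqslant k$ means that $P$ is $\epsilon$-close to a distribution on at most $2^k$ points. For $Y\sim P$ we have
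\begin{equation}\label{eq:smooth}
\begin{aligned}
H^\epsilon_{\min}(P)\geqslant k&\ \Longrightarrow\ \Pr[P(Y)>2^{1-k}]\leqslant2\epsilon,\\
H^\epsilon_{\max}(P)\leqslant k&\ \Longrightarrow\ \Pr[P(Y)<2^{-k-2}]\leqslant\epsilon+\tfrac14 .
\end{aligned}
\end{equation}
For the first line, the set $B=\{y:P(y)>2^{1-k}\}$ satisfies $P(B)\leqslant\epsilon+|B|2^{-k}\leqslant\epsilon+P(B)/2$. For the second, sum over the $2^k$ points.

We use the following standard facts.
\begin{enumerate}[(i)]
\item If two distributions on $N$ points are at $\ell_1$-distance $d\leqslant\frac12$, their entropies differ by at most $d\log(N/d)$~\cite{CT06}.
\item (Paley--Zygmund) If $W\geqslant0$, then $\Pr[W\geqslant\frac12\E W]\geqslant(\E W)^2/(4\,\E W^2)$.
\item Let $\nu$ be Poisson with mean $\mu$. Then $\Pr[|\nu-\mu|\geqslant x]\leqslant2\exp(-\frac{x^2}{2(\mu+x)})$. For bounded $F\geqslant0$,
\begin{equation}\label{eq:poisson}
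\frac{\mathrm d}{\mathrm d\mu}\E F(\nu)=\E[F(\nu+1)-F(\nu)],\qquad
\E\frac{F(\nu+1)}{\nu+1}\leqslant\frac{\E F(\nu)}{\mu}.
\end{equation}
\end{enumerate}

\subsection{Parameters}
In the proof of Theorem~\ref{thm:main} we assume \eqref{eq:range}, and $n$ exceeds a large absolute constant. Put
\[
\ell=\log N,\qquad a=\Delta+2\delta,\qquad b=\frac\ell4,\qquad
\theta=\frac{a-6\delta}{a+b},\qquad\lambda=\frac{\delta}{ab}.
\]
Let $\xi$ equal $b$ with probability $\theta$ and $-a$ otherwise. This is the step of the random walk described above. From $\delta\leqslant a/1000$ and $a\leqslant2.004\,b$ we get
\begin{equation}\label{eq:par}
1-\theta\geqslant\tfrac14,\qquad \tfrac a4\leqslant\theta b\leqslant a,\qquad
\E\xi=-6\delta,\qquad\E\xi^2\leqslant4ab,\qquad|\lambda\xi|\leqslant\tfrac1{100}.
\end{equation}
Also $N^{-1/50}\leqslant\lambda\leqslant\frac12$ and $\lambda\delta\leqslant1$.

\subsection{The potential function}
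Let $\rho(\sigma)=\lambda^2\sigma e^{-\lambda\sigma}$. This is a probability density on $[0,\infty)$, bounded by $\lambda$. Let $K(x)=1-(1-e^{-x})/x$, with $K(0)=0$. This function is increasing and at most $\min\{1,x\}$. For $u\geqslant0$ define
\[
\psi(u)=\int_0^\infty\rho(\sigma)K(ue^{-\sigma})\dd\sigma,\qquad\varphi(u)=u\,\psi(u).
\]
The function $\psi$ is increasing, and serves as a soft indicator of $u\geqslant1$. For an absolute constant $c_1>0$ and all $u,v\geqslant0$,
\begin{equation}\label{eq:psi}
\psi(u)\leqslant\min\{1,\lambda^2u\},\qquad
\psi(e^v/3)\geqslant K(\tfrac13)\int_0^v\rho\geqslant c_1\min\{1,\lambda v\}^2 .
\end{equation}
We read $\psi(u)/u$ as $0$ when $u=0$.

\section{Main Result}\label{sec:main}

\subsection{Replacing one symbol}

The first lemma is purely analytic. In its application, $M$ is the rescaled probability of an output, and $r_i$ is what this output gains if input $i$ is mapped to a new symbol. The parameter $\gamma$ is the relative weight of that symbol. The lemma says that, per unit of mass, a mixture of light and heavy symbols contributes as much potential as medium symbols do. The main loss term involves only \emph{pairs} of inputs.

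\begin{lemma}[One symbol]\label{lem:one}
Let $M\geqslant0$, let $(r_i)$ be finitely many nonnegative numbers, and let $0<\alpha\leqslant e^{-b}$. For $0<\gamma\leqslant e^b$ let $S_\gamma=\sum_ir_iB_i^\gamma$, where the $B_i^\gamma$ are independent Bernoulli variables with mean $\gamma\alpha$. Put
\[
G(\gamma)=\frac{\E\varphi(M+S_\gamma)-\varphi(M)}{\gamma},\qquad
R=\E\Bigl[\frac{\psi(M+S_1)}{M+S_1}\sum_{i\neq j}r_ir_jB^1_iB^1_j\Bigr].
\]
Then, for an absolute constant $C_1$,
\begin{equation}\label{eq:one}
(1-\theta)G(e^{-a})+\theta G(e^b)-G(1)\geqslant-C_1\lambda\delta R-e^b\alpha^2\sum_ir_i .
\end{equation}
\end{lemma}

\begin{proof}
For $\sigma\geqslant0$ define
\[
d_i(\sigma)=1-\exp(-r_ie^{-\sigma}),\quad h(\sigma)=\alpha\sum_id_i(\sigma),\quad
\omega(\sigma)=\rho(\sigma)e^\sigma\exp(-Me^{-\sigma}).
\]
Since $\varphi(u)=u-\int\rho(\sigma)e^\sigma(1-\exp(-ue^{-\sigma}))\dd\sigma$, independence gives
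\[
G(\gamma)=\alpha\sum_ir_i-\frac1\gamma\int_0^\infty\omega(\sigma)\Bigl(1-\prod_i(1-\gamma\alpha d_i(\sigma))\Bigr)\dd\sigma .
\]
Comparing the factors one at a time, we have
\[
0\leqslant e^{-\gamma h}-\prod_i(1-\gamma\alpha d_i)\leqslant\sum_i(\gamma\alpha d_i)^2\leqslant\gamma^2\alpha^2e^{-\sigma}\sum_ir_i .
\]
As $\int\omega(\sigma)e^{-\sigma}\dd\sigma\leqslant1$, the left side of \eqref{eq:one} is at least $I-e^b\alpha^2\sum_ir_i$, where
\[
I=\int_0^\infty\omega(\sigma)F(h(\sigma))\dd\sigma,\qquad
F(x)=1-e^{-x}-\E\bigl[e^{-\xi}(1-\exp(-xe^\xi))\bigr].
\]
It remains to prove $I\geqslant-C_1\lambda\delta R$. Note that $F(0)=0$ and $F'(x)=e^{-x}-\E\exp(-xe^\xi)$. Define
\[
Q(x)=\int_0^xF'(y)\,y^{\lambda-1}\dd y .
\]

\begin{claim}[The shape of $Q$]
We have $Q\geqslant-10\delta$ on $[0,\infty)$, $Q\geqslant0$ on $[0,1]$, and $Q\geqslant a/40$ on $[e^{-b/2},1]$.
\end{claim}
\begin{proof}[of Claim]
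The function $e^xF'(x)=1-\E\exp(x(1-e^\xi))$ is concave and vanishes at $0$. So once $F'$ is negative it stays negative, and the minimum of $Q$ on any interval is attained at an endpoint. Since $Q(0)=0$, it suffices to estimate $Q$ at $\infty$, $1$ and $e^{-b/2}$.

By \eqref{eq:par}, $\E e^{-\lambda\xi}\leqslant1+6\lambda\delta+4\lambda^2ab=1+10\lambda\delta$. Since $\Gamma(\lambda)\leqslant1/\lambda$,
\[
Q(\infty)=\Gamma(\lambda)\bigl(1-\E e^{-\lambda\xi}\bigr)\geqslant-10\delta .
\]
For the other two points write
\begin{equation}\label{eq:Fprime}
F'(y)=\theta\bigl(e^{-y}-\exp(-ye^b)\bigr)-(1-\theta)\bigl(\exp(-ye^{-a})-e^{-y}\bigr).
\end{equation}
Both brackets are nonnegative. We have $\int_1^\infty e^{-y}y^{\lambda-1}\dd y\leqslant1$ and
\[
\int_1^\infty\bigl(\exp(-ye^{-a})-e^{-y}\bigr)\frac{\mathrm dy}{y}=\int_{e^{-a}}^1e^{-y}\frac{\mathrm dy}{y}\geqslant\frac ae .
\]
Therefore
\[
Q(1)\geqslant Q(\infty)-\theta+(1-\theta)\frac ae\geqslant-\frac a{100}-\frac ab+\frac a{4e}\geqslant\frac a{40}.
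\]
Finally, the second bracket in \eqref{eq:Fprime} is at most $ay$. On $[e^{-b},e^{-b/2}]$ the first bracket is at least $\frac12$, and $y^\lambda\geqslant\frac12$. Hence
\[
Q(e^{-b/2})\geqslant\frac{\theta b}8-ae^{-b/2}\geqslant\frac a{32}-ae^{-b/2}\geqslant\frac a{40}.
\]
\qed
\end{proof}

The function $h$ is continuous, nonincreasing and tends to $0$. So the set $\{\sigma\geqslant0:h(\sigma)\geqslant1\}$ is either empty or an interval $[0,\sigma_1]$ with $h(\sigma_1)=1$.

\begin{claim}[Variance against drift]
We have
\begin{equation}\label{eq:I}
I\geqslant\int_{\{h\geqslant1\}}\Bigl(\frac{ab}{80\,\sigma}-10\delta\Bigr)\omega(\sigma)\dd\sigma .
\end{equation}
\end{claim}
\begin{proof}[of Claim]
For $x>0$ put $V(x)=x^{1-\lambda}\int_{\{h\geqslant x\}}\omega$. This is finite, and it is zero for large $x$. For $u\geqslant0$ and $\sigma>0$,
\[
h(\sigma+u)\geqslant e^{-u}h(\sigma),\qquad
\omega(\sigma+u)\geqslant\Bigl(1+\frac u\sigma\Bigr)e^{(1-\lambda)u}\omega(\sigma).
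\]
The first inequality follows from the concavity of $1-e^{-x}$, and the second from the definition of $\omega$. Thus $\{h\geqslant xe^{-u}\}$ contains the translate of $\{h\geqslant x\}$ by $u$, and
\begin{equation}\label{eq:V}
V(xe^{-u})\geqslant V(x)+x^{1-\lambda}\int_{\{h\geqslant x\}}\frac u\sigma\,\omega(\sigma)\dd\sigma .
\end{equation}
In particular $V$ is nonincreasing. Let $x_v=\sup\{x:V(x)>v\}$, with $\sup\emptyset=0$. Two applications of Fubini's theorem give
\[
I=\int_0^\infty F'(x)x^{\lambda-1}V(x)\dd x=\int_0^\infty Q(x_v)\dd v .
\]
They are justified because $|F'|\leqslant1$ and $\int\omega h\leqslant\alpha\sum_ir_i$.

If $v\geqslant V(1)$, then $x_v\leqslant1$. If in addition $v<V(e^{-b/2})$, then $x_v\geqslant e^{-b/2}$. By the previous claim,
\[
I\geqslant\frac a{40}\bigl(V(e^{-b/2})-V(1)\bigr)-10\delta V(1).
\]
Now apply \eqref{eq:V} with $x=1$ and $u=b/2$. \qed
\end{proof}

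Recall that $ab=\delta/\lambda$. If $\{h\geqslant1\}$ is empty or $\sigma_1\leqslant1/(800\lambda)$, then \eqref{eq:I} gives $I\geqslant0$ and we are done. Otherwise put $\tau=e^{-\sigma_1}$. Since $\rho\leqslant\lambda$, \eqref{eq:I} gives
\begin{equation}\label{eq:I2}
I\geqslant-10\delta\int_0^{\sigma_1}\omega\geqslant-10\lambda\delta\,\frac{e^{-\tau M}}{\tau}.
\end{equation}

\begin{claim}[A loss forces collisions]
If $\sigma_1>1/(800\lambda)$, then $R\geqslant c_2\,e^{-\tau M}/\tau$ for an absolute constant $c_2>0$.
\end{claim}
\begin{proof}[of Claim]
The numbers $\alpha d_i(\sigma_1)$ add up to $1$, and each is at most $\alpha\leqslant\frac13$. Split the indices into two groups so that each group has total at least $\frac13$. Within a group, $\sum_id_i(\sigma_1)B_i^1$ has mean at least $\frac13$ and variance at most its mean. By the Paley--Zygmund inequality it is at least $\frac16$ with probability at least $\frac1{16}$.

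Let $S'$ and $S''$ be the contributions of the two groups to $S_1$. They are independent, and $d_i(\sigma_1)\leqslant\tau r_i$. So with probability at least $\frac1{256}$ both are at least $1/(6\tau)$. On this event $\psi(M+S_1)\geqslant\psi(e^{\sigma_1}/3)\geqslant c_1/800^2$ by \eqref{eq:psi}. Moreover
\[
\frac{\sum_{i\neq j}r_ir_jB^1_iB^1_j}{M+S_1}\geqslant\frac{2S'S''}{M+S'+S''}\geqslant\frac{1}{18\tau(\tau M+\frac13)}\geqslant\frac{e^{-\tau M}}{18\tau},
\]
because the second expression increases in $S'$ and in $S''$. \qed
\end{proof}

Together with \eqref{eq:I2}, this proves the lemma with $C_1=10/c_2$. \qed
\end{proof}

\subsection{Counting collisions}

Fix a converter $A$ as in Theorem~\ref{thm:main}. We may assume that it never repeats a query. Condition (b), applied to a constant sampler, shows that $k\geqslant0$. Put $\kappa=k+g/2$.

A \emph{partial sampler} is a function $f:\{0,1\}^{2n}\to\{0,1\}^n\cup\{\bot\}$. Elements of $\{0,1\}^n$ are called \emph{symbols}. A run of $A$ is aborted when it receives $\bot$. It is \emph{clean} if it is not aborted and all answers it receives are distinct. Let $P^*_f(y)$ be the fraction of seeds whose run is clean and outputs $y$. Define
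\[
u_f(y)=e^\kappa P^*_f(y),\qquad
\Psi(f)=e^{-\kappa}\sum_y\varphi(u_f(y))=\sum_yP^*_f(y)\,\psi(u_f(y)).
\]
Then $0\leqslant\Psi(f)\leqslant1$. Let $u_f(y;x)$ be the part of $u_f(y)$ that comes from runs that query $x$. For a symbol $z$ put
\[
R_f(z)=e^{-\kappa}\sum_y\frac{\psi(u_f(y))}{u_f(y)}\sum_{\substack{x,x'\in f^{-1}(z)\\x\neq x'}}u_f(y;x)\,u_f(y;x').
\]
These will be the losses incurred in Lemma~\ref{lem:one}. Finally, let
\[
J=\min\bigl\{q,\ \lceil6\kappa/\ell\rceil+7\bigr\}.
\]

\begin{lemma}[The total loss]\label{lem:col}
Let the values $f(x)$ be independent and identically distributed, with every symbol having probability at most $N^{-1/5}$. Then
\[
\E\sum_zR_f(z)\leqslant J\cdot\E\Psi(f)+\frac1N .
\]
\end{lemma}

\begin{proof}
Take independent uniform seeds $v,v'$. If both runs are clean, let $\chi$ be the number of symbols that the two runs receive at different inputs. Otherwise let $\chi=0$. A clean run receives each symbol at most once, so $\chi\leqslant q$ and
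\[
\sum_zR_f(z)=e^{\kappa}\sum_y\frac{\psi(u_f(y))}{u_f(y)}\ \E_{v,v'}\bigl[\chi\cdot\mathbf 1\{\text{both runs are clean and output }y\}\bigr].
\]
The event in the indicator has probability $e^{-2\kappa}u_f(y)^2$. So pairs of seeds with $\chi\leqslant J$ contribute at most $J\Psi(f)$. If $J=q$, there are no other pairs. Otherwise, since $\psi(u)/u\leqslant1$, the other pairs contribute at most $e^\kappa q\Pr[\chi>J]$ in expectation.

Fix $v,v'$ and execute the two runs in turn, revealing $f$ only where it is queried. At most $2q$ values are revealed. Each of them repeats an earlier symbol with conditional probability at most $2qN^{-1/5}$. The event $\chi>J$ requires at least $J$ such repetitions. Since $q\leqslant N^{1/100}$,
\[
\Pr[\chi>J]\leqslant(2q)^J(2qN^{-1/5})^J\leqslant N^{-J/6}\leqslant e^{-\kappa}N^{-7/6}.
\]
The contribution is therefore at most $qN^{-7/6}\leqslant1/N$. \qed
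\end{proof}

\subsection{From a flat source to a spiked one}

We use medium, light and heavy symbols, with weights
\[
w_0=\frac{e^a}N,\qquad w_1=\frac1N,\qquad w_2=\frac{e^{a+b}}N .
\]
All three lie in $[N^{-1},N^{-1/5}]$. For a triple $\nu=(\nu_0,\nu_1,\nu_2)$ of nonnegative integers let $\zeta(\nu)=1-\sum_j\nu_jw_j$.

If $\zeta(\nu)\geqslant0$, define a random partial sampler as follows. Choose uniformly three disjoint sets of $\nu_0$, $\nu_1$ and $\nu_2$ symbols. This is possible because $\sum_j\nu_j\leqslant N(1-\zeta(\nu))$. Give each symbol of the $j$-th set probability $w_j$, and give $\bot$ probability $\zeta(\nu)$. Draw the values $f(x)$ independently from this distribution. We call this \emph{model $\nu$}, and write $\overline\Psi(\nu)$ for the expectation of $\Psi(f)$ in it. If $\zeta(\nu)<0$, put $\overline\Psi(\nu)=0$.

Let $\eta=N^{-1/20}$. For $t\in[0,\frac12]$ put
\[
(\pi_0,\pi_1,\pi_2)=\bigl(1-t,\ t(1-\theta),\ t\theta\bigr).
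\]
Let the $\nu_j$ be independent Poisson variables with means $(1-\eta)\pi_j/w_j$, and define
\[
\Phi(t)=\E\,\overline\Psi(\nu).
\]
Call $\nu$ \emph{typical} if $|\nu_jw_j-(1-\eta)\pi_j|\leqslant\eta/6$ for all $j$. In that case $\eta/2\leqslant\zeta(\nu)\leqslant3\eta/2$. By the Poisson tail bound,
\begin{equation}\label{eq:typ}
\Pr[\nu\text{ is not typical}]\leqslant6\exp(-N^{1/10}/144).
\end{equation}

\begin{lemma}[The potential decays slowly]\label{lem:decay}
$\Phi(\frac12)\geqslant e^{-C_1\lambda\delta J}\,\Phi(0)-3N^{-1/10}$.
\end{lemma}

\begin{proof}
Let $\mathbf e_j$ be the unit vectors, and write $\partial_j(\nu)=\overline\Psi(\nu+\mathbf e_j)-\overline\Psi(\nu)$. By \eqref{eq:poisson},
\[
\Phi'(t)=(1-\eta)\,\E\,\Lambda(\nu),\qquad
\Lambda(\nu)=(1-\theta)\frac{\partial_1(\nu)}{w_1}+\theta\,\frac{\partial_2(\nu)}{w_2}-\frac{\partial_0(\nu)}{w_0}.
\]
We always have $|\Lambda(\nu)|\leqslant2N$.

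Fix a typical $\nu$ and put $\zeta=\zeta(\nu)$, so that $\zeta\geqslant w_2$. Model $\nu+\mathbf e_j$ can be generated from model $\nu$. Draw $f$ from model $\nu$, and pick a uniform symbol $z$ outside the three sets. Then redirect each $x\in f^{-1}(\bot)$ to $z$, independently, with probability $w_j/\zeta$. Let $B_x$ indicate that $x$ is redirected, and call the resulting function $f'$.

For $x\in f^{-1}(\bot)$, let $f_x$ be $f$ with only $x$ redirected to $z$, and put $r_{x,y}=u_{f_x}(y;x)$. A clean run on $f'$ queries at most one redirected input. If it queries none, it is a clean run on $f$. If it queries $x$, it is a clean run on $f_x$. Conversely, clean runs on $f$ are unchanged on $f'$, and so are clean runs on $f_x$ when $B_x=1$. This gives the exact identity
\[
u_{f'}(y)=u_f(y)+\sum_xr_{x,y}B_x ,
\]
and $u_{f'}(y;x)=r_{x,y}$ whenever $B_x=1$. A seed counted in $r_{x,y}$ determines $x$, which is the query at which its run on $f$ aborts. It then also determines $y$. Hence $\sum_{x,y}r_{x,y}\leqslant e^\kappa$.

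For fixed $f$, $z$ and $y$, apply Lemma~\ref{lem:one} with $M=u_f(y)$, the numbers $(r_{x,y})_x$, and $\alpha=w_0/\zeta$. Its hypothesis holds because $\alpha e^b=w_2/\zeta\leqslant1$. If $G_y$ denotes the function in that lemma, then
\[
\frac{\partial_j(\nu)}{w_j}=\frac{e^{-\kappa}}{w_0}\,\E_{f,z}\sum_yG_y(w_j/w_0).
\]
The three ratios $w_j/w_0$ are $1$, $e^{-a}$ and $e^b$. Summing \eqref{eq:one} over $y$, we obtain
\[
\Lambda(\nu)\geqslant-\frac{C_1\lambda\delta}{w_0}\,\E R_{f'}(z)-\frac{w_2}{\zeta^2},
\]
where $f'$ is generated with $j=0$. The last term satisfies $w_2/\zeta^2\leqslant4N^{-1/10}$.

Given $f'$ and its three sets of symbols, $z$ is uniform among the $\nu_0+1$ medium symbols. So Lemma~\ref{lem:col} gives
\[
\E R_{f'}(z)\leqslant\frac{J\,\overline\Psi(\nu+\mathbf e_0)+1/N}{\nu_0+1}.
\]
The right side is nonnegative for every $\nu$, typical or not. We average over $\nu$, using \eqref{eq:typ} and the second formula in \eqref{eq:poisson}. Since $w_0\E\nu_0=(1-\eta)(1-t)$, this yields
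\begin{align*}
\Phi'(t)&\geqslant-\frac{C_1\lambda\delta}{1-t}\Bigl(J\Phi(t)+\frac1N\Bigr)-4N^{-1/10}-12N\exp(-N^{1/10}/144)\\
&\geqslant-2C_1\lambda\delta J\,\Phi(t)-5N^{-1/10}.
\end{align*}
Multiply by $e^{2C_1\lambda\delta Jt}$ and integrate over $[0,\frac12]$. \qed
\end{proof}

The guarantees of the converter, on the other hand, force the potential to drop. Put $\beta=\min\{1,\lambda g\}$.

\begin{lemma}[The endpoints]\label{lem:ends}
$\Phi(0)\geqslant c_1\beta^2/20$ and $\Phi(\frac12)\leqslant\epsilon+\lambda^2e^{-g/2}+2N^{-1/4}$.
\end{lemma}

\begin{proof}
Turn $f$ into a sampler $\tilde f$ by replacing $\bot$ with $0^n$. Clean runs are unaffected, so $P^*_f\leqslant P_{\tilde f}$ pointwise.

We first find the deficiency of $\tilde f$. Fix a typical $\nu$ and the three sets of symbols, and let $p$ be the distribution of a single value $\tilde f(x)$. Moving the mass $\zeta(\nu)=O(\eta)$ onto $0^n$ changes one term of the entropy by $O(\eta\ell)$. Thus
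\[
H(p)=\sum_j\pi_j\log\frac1{w_j}+O(\eta\ell)=\ell-a-t\,\E\xi+O(\eta\ell).
\]
The distribution of $X_{\tilde f}$ is the empirical distribution of $N^2$ draws from $p$. Its expected $\ell_1$-distance from $p$ is at most $\sum_z\sqrt{p(z)/N^2}\leqslant N^{-1/2}$. So the distance exceeds $N^{-1/4}$ with probability at most $N^{-1/4}$. By fact (i) and \eqref{eq:typ}, with probability at least $1-2N^{-1/4}$ the triple $\nu$ is typical and
\[
D(\tilde f)=\Delta+2\delta-6\delta t+O(\eta\ell).
\]
Call this the good event. Since $\delta\geqslant N^{-1/100}$, the error term is smaller than $\delta$ in absolute value.

\smallskip\noindent\underline{Case $t=\frac12$.}
On the good event $D(\tilde f)\leqslant\Delta$. By Definition~\ref{def:conv}(a), the outputs with $P_{\tilde f}(y)>e^{-k-g}$ have total probability at most $\epsilon$. All other outputs have $u_f(y)\leqslant e^{-g/2}$. By \eqref{eq:psi}, $\Psi(f)\leqslant\epsilon+\lambda^2e^{-g/2}$. Outside the good event we use $\Psi\leqslant1$.

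\smallskip\noindent\underline{Case $t=0$.}
On the good event $D(\tilde f)\geqslant\Delta+\delta$. By Definition~\ref{def:conv}(b), the outputs with $P_{\tilde f}(y)\geqslant e^{-k}$ have total probability at least $\frac12$.

Let $\iota=\sum_y(P_{\tilde f}(y)-P^*_f(y))$ be the fraction of seeds whose run on $f$ is not clean. For typical $\nu$ we have $\E\iota\leqslant q\zeta(\nu)+q^2N^{-1/5}=o(1)$. The outputs with $P^*_f(y)<\frac12P_{\tilde f}(y)$ have $P_{\tilde f}$-probability at most $2\iota$. Discarding them, we get on the good event
\[
\Psi(f)\geqslant\bigl(\tfrac14-\iota\bigr)\,\psi(e^{g/2}/2).
\]
Hence $\Phi(0)\geqslant\frac15\psi(e^{g/2}/3)\geqslant c_1\beta^2/20$ by \eqref{eq:psi}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:decay} and~\ref{lem:ends} give
\[
e^{-C_1\lambda\delta J}\leqslant\frac{20}{c_1}\cdot\frac{\epsilon+\lambda^2e^{-g/2}+5N^{-1/10}}{\beta^2}.
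\]
Since $ab\leqslant\Delta n$, the hypothesis on $\epsilon$ implies $\epsilon\leqslant\beta^3$, and so $\epsilon/\beta^2\leqslant\epsilon^{1/3}$. We also have $\beta\geqslant\lambda\geqslant N^{-1/50}$. Therefore
\[
e^{-C_1\lambda\delta J}\leqslant\frac{20}{c_1}\bigl(\epsilon^{1/3}+e^{-g/2}+5N^{-3/50}\bigr)\leqslant\frac{140}{c_1}\,e^{-L/25}.
\]
The hypotheses give $L\geqslant\log C$. If $C$ is large enough, it follows that $C_1\lambda\delta J\geqslant L/50$. Since $ab\geqslant\Delta\ell/4$, this gives
\[
J\geqslant\frac{1}{200\,C_1}\cdot\frac{\Delta\ell}{\delta^2}\,L .
\]
As $q\geqslant J$, the query bound follows.

Next, $\Delta\ell/\delta^2\geqslant1$, so for large $C$ we also have $J\geqslant16$. From $J\leqslant6\kappa/\ell+8$ we get $\kappa\geqslant J\ell/12$, which gives the bound on $k+g$.

Finally, apply Definition~\ref{def:conv}(a) to a sampler with uniform output. The converter then has at least $(1-\epsilon)e^{k+g}\geqslant e^\kappa$ different outputs. Hence $s\geqslant\kappa$ and $m\geqslant\kappa$. \qed
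\end{proof}

\begin{remark}[Public randomness does not help]
Suppose that $A$ also receives a public random key of any length, which is not counted in $s$ or $m$. Compute the surprise given the key, and take the probabilities in Definition~\ref{def:conv} over the key as well. Lemma~\ref{lem:decay} holds for each key and is linear in $\Phi$. The proof of Lemma~\ref{lem:ends} applies after averaging over the key. So Theorem~\ref{thm:main} holds in this setting too.
\end{remark}

\subsection{Proofs of the applications}

\begin{proof}[of Corollary~\ref{cor:cubic}]
We may take $\epsilon=n^{-7}$. Put $n'=n/2$, and view a sampler $\{0,1\}^{2n'}\to\{0,1\}^{n'}$ as length-preserving by padding its output with zeros. The two entropy conditions become $D(f)\leqslant\Delta$ and $D(f)\geqslant\Delta+\delta$, with $\Delta=(n'/4-1)\log2$ and $\delta=2\log2$.

Run $A$ on $j$ independent seeds, where $j$ is a large constant. In the first case the result has $H^{j\epsilon}_{\min}\geqslant j(k+1)$, and in the second it has $H^{j\epsilon}_{\max}\leqslant j(k-1)$. By \eqref{eq:smooth}, it is a converter with error $2j\epsilon$ and gap $(2j-3)\log2\geqslant C$. For large $n$ it satisfies the hypotheses of Theorem~\ref{thm:main} with $n'$ in place of $n$. Hence $js$ and $jm$ are $\Omega(n^3)$. \qed
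\end{proof}

\begin{proof}[of Corollary~\ref{cor:zk}]
Append $n$ unused uniform bits to the common string, so that its length $m'=m+n$ satisfies $\epsilon2^{m'}\geqslant1$. Let $A$ run the simulator and then the verifier. It outputs the simulated string if the verifier accepts, and $0^{m'}$ otherwise.

If $D(f)\leqslant\Delta$, the output is $2\epsilon$-close to uniform. By \eqref{eq:smooth}, $\Pr[Z_f<\log2^{m'-1}]\leqslant4\epsilon$. If $D(f)\geqslant\Delta+\delta$, there are at most $2\epsilon2^{m'}$ possible outputs, so $\Pr[Z_f>\log(4\epsilon2^{m'})]\leqslant\frac12$.

Thus $A$ is a converter with error $4\epsilon$ and gap $\log\frac1{8\epsilon}$. For large $n$ Theorem~\ref{thm:main} applies, and gives $m+n=\Omega(\Delta n^2\delta^{-2}\log\frac1\epsilon)$. The right side is $\Omega(n\log n)$, so the additive $n$ can be dropped. \qed
\end{proof}

\section{Conclusion}\label{sec:conc}

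In the range of Corollary~\ref{cor:tight}, the convergence rate of independent experiments limits every black-box conversion of Shannon entropy into min-entropy. Moreover, recycling randomness between experiments saves at most a constant factor.

Two questions remain open. First, Theorem~\ref{thm:main} allows a small constant error when the gap is of order $\Delta n/\delta$, but at a constant gap it needs inverse-polynomial error. We do not prove the cubic bound when both are constant, a setting that the query bound of~\cite{CGVZ18} covers. Second, our result concerns the flattening step itself. It does not give a cubic lower bound for pseudorandom generators built from one-way functions, since such a construction might avoid general-purpose flattening.

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
Let $\ell=\log N\geqslant2$, let $p$ be the distribution of $X_f$, and put $W=\log(Np(X_f))$. Then $W\leqslant\ell$, $\E W=D(f)$ and $\E e^{-W}\leqslant1$. So the nonnegative function $r(w)=e^{-w}-1+w$ satisfies $\E r(W)\leqslant D(f)$.

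We claim that for $|\mu|\leqslant1/\ell$ and $w\leqslant\ell$,
\[
e^{\mu w}-1-\mu w\leqslant2\mu^2\ell\,r(w).
\]
For $0\leqslant w\leqslant\ell$, the left side is at most $\mu^2w^2$, while $r(w)\geqslant w^2/(2+w)\geqslant w^2/(2\ell)$. For $w<0$, comparing power series bounds the left side by $\mu^2r(w)$. Taking expectations,
\[
\log\E e^{\mu W}\leqslant(\mu+2\mu^2\ell)\,D(f).
\]

Let $\Sigma$ be the sum of $q$ independent copies of $W$, so that $Z_f=q\ell-\Sigma$. Put $\mu=\delta/(16\ell\Delta)$, and apply Markov's inequality to $e^{\mu\Sigma}$ and to $e^{-\mu\Sigma}$. This gives
\begin{align*}
D(f)\leqslant\Delta&\ \Longrightarrow\ \Pr[\Sigma>q(\Delta+\delta/4)]\leqslant e^{-q\mu\delta/8},\\
D(f)\geqslant\Delta+\delta&\ \Longrightarrow\ \Pr[\Sigma<q(\Delta+\delta/2)]\leqslant e^{-q\mu\delta/4}.
\end{align*}
The second line uses $(\Delta+\delta)(1-2\mu\ell)\geqslant\Delta+3\delta/4$, which holds because $\delta\leqslant\Delta$. By the choice of $q$, both probabilities are at most $\epsilon$. So Definition~\ref{def:conv} holds with $k=q(\ell-\Delta-\delta/2)$ and any $g\leqslant q\delta/4$. \qed
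\end{proof}

\end{document}
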